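# Exact Kullback–Leibler Projection Priors for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on a full linear model can be carried to each submodel by Kullback–Leibler projection. Starting from a normal inverted gamma $g$-prior, Consonni and Veronese (2008) replaced the projected prior by the nearest conjugate one. They identified its hyperparameters exactly when the deleted coefficients have prior mean zero, and approximately otherwise. For every prior mean, we obtain the projected prior itself, its marginal likelihood and the exact hyperparameters. We then determine the order of the approximation error, uniformly in the sample size and the dimensions, and its limit for large models. Finally, we characterize the isotropic priors for which projection and Jeffreys conditioning agree, and the mixtures of $g$-priors whose projections avoid the information paradox.

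*Key words and phrases:* Bayes factor, compatible prior, conjugate approximation, $g$-prior, Jeffreys conditioning, Kullback–Leibler projection, Zellner–Siow prior.

## 1. Introduction

Bayesian variable selection needs a prior for every subset of the predictors, and Bayes factors remain sensitive to these priors even in large samples. It is therefore attractive to specify one prior, under the full model, and to derive all the others from it.

McCulloch and Rossi (1992) proposed to send each distribution of the full model to the closest member of the submodel in Kullback–Leibler (KL) divergence, and to use the image of the prior under this map. Goutis and Robert (1998) used the same map directly for model choice. Dawid and Lauritzen (2001) compared projection with other rules and introduced Jeffreys conditioning, which is also invariant to reparametrization.

For linear models the closest work is Consonni and Veronese (2008), hereafter CV. They start from the $g$-prior of Zellner (1986) and regard its projection as analytically unavailable. Following Consonni, Gutiérrez-Peña and Veronese (2008), they look for the nearest conjugate prior. Their main result, the last proposition of their Section 4.1.3, gives equations for its hyperparameters. These are exact if the deleted coefficients have prior mean zero, and otherwise rest on the delta method. The distance between the conjugate prior and the projected one is not assessed. CV close by asking how their procedures act on the mixtures of $g$-priors of Liang et al. (2008).

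Later work treats neighboring questions. Mulder et al. (2021) study the information paradox for conjugate priors and their scale mixtures, with a conjugate prior under the null hypothesis. Letac and Massam (2018) study the best $L^2$ approximation of a normal scale mixture by a normal law. We know of no exact treatment of the projected prior.

In this paper we make the result of CV exact for every prior mean, and we solve the minimization problem for its value as well as its minimizer. The error turns out to be substantial under common choices. If $g\ge n$ and the deleted coefficients have prior mean zero, it vanishes only when the submodel keeps a vanishing fraction of the predictors. The approximation can, however, be avoided, since the exact marginal likelihood is a one-dimensional integral. We also answer the question on mixtures for projection and Jeffreys conditioning.

Section 2 fixes the setting. Section 3 gives the projected prior, its conjugate approximation and the error. Section 4 turns to mixtures, Section 5 contains two examples, and Section 6 states what remains open. All proofs are in the Appendix.

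## 2. Submodels

### 2.1 A Preliminary Example

Let $y_i=\mu+\beta x_i+\varepsilon_i$, with $\sum x_i=0$, $\sum x_i^2=n$ and normal errors of variance $\sigma^2$. Given $\sigma^2$, let $\mu$ and $\beta$ be independent normals with variance $c\sigma^2$. Projection onto the model without predictor keeps $\mu$ and gives the error variance $\sigma^{*2}=\sigma^2+\beta^2$.

If $E\beta=0$, then $\sigma^{*2}=\sigma^2(1+cW)$ with $W\sim\chi^2_1$. Given $\sigma^{*2}$ and $W$, the prior variance of $\mu$ is $c\sigma^{*2}/(1+cW)$. Projection has thus turned a $g$-prior into a mixture of $g$-priors.

If instead $|E\beta|$ is large, then $\sigma^{*2}/(E\beta)^2$ is close to one. An inverted gamma law then needs many degrees of freedom to describe $\sigma^{*2}$. Both features persist in general.

### 2.2 Nested Linear Models

The full model $\mathcal M$ is $y\sim \mathrm N(X\beta,\sigma^2I_n)$, where $X$ is $n\times p$ of rank $p$ and its first column is the unit vector $\mathbf 1$. A submodel $\mathcal M_k$ uses a matrix $X_k$ formed by $p_k$ of the columns, including the first, and has parameters $(\beta_k^*,\sigma_k^2)$. Let $P_k$ be the orthogonal projection onto the column space of $X_k$, and let $M_k=I-P_k$.

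Write $KL(f,f')=E_f\log(f/f')$. As shown in CV, Section 4.1.3, the KL-projection of $(\beta,\sigma^2)$ onto $\mathcal M_k$ is
$$
\beta_k^\perp=(X_k^TX_k)^{-1}X_k^TX\beta,\qquad \sigma_k^{2\perp}=\sigma^2+Q_k(\beta),\qquad Q_k(\beta)=\|M_kX\beta\|^2/n. \tag{1}
$$
The *KL-prior* $\pi_k^{\rm KL}$ is the image under (1) of the prior on $\mathcal M$.

We denote by gNIGa$(b,g,d,a)$, with $g,d,a>0$, the prior
$$
\beta\mid\sigma^2\sim \mathrm N\big(b,g\sigma^2(X^TX)^{-1}\big),\qquad a/\sigma^2\sim\chi^2_d. \tag{2}
$$
Under $\mathcal M_k$ the same symbol is used with $X_k$ in place of $X$. Throughout,
$$
r=p-p_k,\qquad c=g/n,\qquad \lambda=Q_k(b)/a,\qquad b_k^\perp=(X_k^TX_k)^{-1}X_k^TXb .
$$
Thus $\lambda=0$ exactly when the deleted coefficients have prior mean zero.

## 3. Priors for Submodels

In this section the prior under $\mathcal M$ is (2) and $r\ge1$.

### 3.1 Kullback–Leibler Projection

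Let $(x)_i$ be the rising factorial, let ${}_1F_1$ be the confluent hypergeometric function, and put $\bar a=a(1+\lambda/c)$.

**Proposition 1.** *(i) Let*
$$
\Pr(N=i)=\frac{(d/2)_i}{i!}\Big(\frac{c}{c+\lambda}\Big)^{d/2}\Big(\frac{\lambda}{c+\lambda}\Big)^i,\quad i\ge0,\qquad W^*\mid N\sim\chi^2_{r+2N}.
$$
*Then $\pi_k^{\rm KL}$ is the mixture over $(N,W^*)$ of the priors*
$$
\mathrm{gNIGa}\Big(b_k^\perp,\ \frac{g}{1+cW^*},\ d+2N,\ \bar a(1+cW^*)\Big).
$$

*(ii) The marginal density of $y$ under $\pi_k^{\rm KL}$ is*
$$
f_k(y)=\frac{\Gamma(\frac{n+d}2)\,a^{d/2}}{\pi^{n/2}\,\Gamma(\frac d2)}\;
E\left[\frac{{}_1F_1\big(\frac{n+d}2;\frac r2;\frac{a\lambda W}{2c\Omega}\big)}{u^{(n-p_k)/2}\,(u+g)^{p_k/2}\,\Omega^{(n+d)/2}}\right], \tag{3}
$$
*where $W\sim\chi^2_r$, $u=1+cW$ and*
$$
\Omega=\bar a+\frac{\|M_ky\|^2}{u}+\frac{\|P_k(y-Xb)\|^2}{u+g}.
$$

Exact Bayes factors therefore require one quadrature per model, whatever the dimension.

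### 3.2 Conjugate Approximation

The *KL-conjugate approximation* $\hat\pi_k$ minimizes $KL(\pi_k^{\rm KL},q)$ over all gNIGa priors $q$ under $\mathcal M_k$. Let $\psi$ be the digamma function, and define
$$
\mathcal L_m(t)=\frac{(1+2ct)^{(m-r)/2}}{\{1+2(c+\lambda)t\}^{m/2}},\qquad
I_m=\int_0^\infty e^{-t}\mathcal L_m(t)\,dt,\qquad
I_*=\int_0^\infty e^{-t}\,\frac{1-\mathcal L_d(t)}{t}\,dt .
$$

**Proposition 2.** *For every $b$, the approximation $\hat\pi_k$ exists and is unique. It is* gNIGa$(b_k^\perp,g_k,d_k,a_k)$*, where*
$$
g_k=gI_d,\qquad a_k=\frac{d_k\,a}{d\,I_{d+2}},
$$
*and $d_k$ is the unique solution of*
$$
\psi(d_k/2)-\log(d_k/2)=\psi(d/2)-\log(d/2)-I_*-\log I_{d+2}. \tag{4}
$$
*If $\lambda=0$ then $d_k<d$. If $\lambda\to\infty$ with $c,r,d$ fixed, then $d_k\to\infty$.*

For $\lambda=0$ these are the equations of CV. For $\lambda>0$ they replace both $I_d$ and $I_{d+2}$ by $(1+cr+d\lambda)^{-1}$, and the last two terms of (4) by
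$$
\pm\frac{c^2r+2cd\lambda+d\lambda^2}{(1+cr+d\lambda)^2}. \tag{5}
$$
The sign is plus in their statement and minus in their proof. As $\lambda\to\infty$, (5) tends to $\pm1/d$. Since $\psi(d/2)-\log(d/2)<-1/d$, either sign gives degrees of freedom with a finite limit. The delta method can thus be wrong by an arbitrarily large factor. Moreover, the inequality $d_k<d$, which CV report without proof, does not extend to all $b$.

### 3.3 Error of the Approximation

The error is $\mathcal E_k=KL(\pi_k^{\rm KL},\hat\pi_k)$. Put
$$
v=\frac{c^2r}{(1+cr)^2},\qquad \ell=\frac{\lambda}{1+cr},\qquad
\Delta_k=p_k\min(\ell^2,1)+\min(p_kv,\;p_k^2v^2).
$$

**Proposition 3.** *Fix $d>0$, and let $n,p,p_k,X,b,g,a$ be arbitrary.*

*(i) There is $\epsilon>0$, depending only on $d$, such that $\mathcal E_k\ge\epsilon\Delta_k$.*

*(ii) Suppose that $\ell\le m_0$ and, in case $r\le2$, that $c\le m_0$. Then $\mathcal E_k\le C'\Delta_k$, where $C'$ depends only on $d$ and $m_0$.*

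*(iii) Along any sequence of problems, $\mathcal E_k\to0$ if and only if $p_k(v+\ell^2)\to0$.*

*(iv) If $p_k\to\infty$, $r\to\infty$, $p_kv\to\kappa<\infty$ and $p_k\ell^2\to\omega<\infty$, then*
$$
\mathcal E_k\to\tfrac12\{\kappa-\log(1+\kappa)+d\omega\}.
$$

The two terms of $\Delta_k$ have different origins. Under the KL-prior the effective value of $g$ is random, and $v$ measures its variability. When $\lambda>0$ this value is also tied to $\sigma^2$, and $\ell$ measures the dependence. A conjugate prior can reproduce neither effect, and each retained coefficient makes both more visible.

## 4. Mixtures of $g$-Priors

Projection commutes with mixing, so Proposition 1 gives the KL-prior of any mixture of the priors (2). When $\lambda=0$, the effective value $g^*=g/(1+cW^*)$ satisfies $n/g^*=n/g+W^*$ with $W^*\sim\chi^2_r$. This points to mixtures in which $n/g$ is itself chi-squared.

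### 4.1 Agreement With Jeffreys Conditioning

Reparametrize $\mathcal M$ by
$$
\mu=\mathbf 1^TX\beta/n,\qquad s^2=\sigma^2+\|X\beta-\mu\mathbf 1\|^2/n,\qquad w=\frac{X\beta-\mu\mathbf 1}{s\sqrt n},
$$
and each submodel likewise. The vector $w$ ranges over a unit ball of dimension $p-1$, and $\|w\|^2$ is the population coefficient of determination.

By (1), projection is the map $(\mu,s,w)\mapsto(\mu,s,w_k)$ with $w_k=P_kw$. Projecting in two stages therefore gives the same prior as projecting once. The failure of nested-coherence noted by CV comes from the conjugate approximation alone.

Jeffreys conditioning (JC) restricts the prior density to the submodel, and multiplies it by the ratio of the Jeffreys densities of $\mathcal M_k$ and $\mathcal M$. Call a nonzero prior *isotropic* if its density has the form $F(\mu,s,\|w\|^2)$, is continuous for $w\ne0$, and is integrable in $w$ for each $(\mu,s)$. It may be improper in $(\mu,s)$.

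**Proposition 4.** *Let $p\ge3$ and let the prior under $\mathcal M$ be isotropic. The following are equivalent:*

*(i) the KL and JC priors are proportional for one submodel with $1<p_k<p$;*

*(ii) they are proportional for every such submodel;*

*(iii) $F=h(\mu,s)(1-\|w\|^2)^{\nu/2-1}$ for some function $h$ and some $\nu>0$.*

*In that case both priors are proportional to $h(\mu,s)(1-\|w_k\|^2)^{(\nu+r)/2-1}$.*

*In particular, take the prior $d\mu\,d\sigma/\sigma$ together with a proper mixture of zero-mean $g$-priors on the coefficients of the centered predictors. Then (i)–(iii) hold if and only if $n/g\sim\chi^2_\nu$ for some $\nu>0$. The prior induced on $\mathcal M_k$ is then of the same type, with $n/g\sim\chi^2_{\nu+r}$.*

The case $\nu=1$ is the prior of Zellner and Siow (1980), with exactly its usual scale. Bayarri and García-Donato (2008) reach that prior from a divergence between models by a different construction. Condition (iii) gives $\|w\|^2$ a beta law, and beta priors on the coefficient of determination are used, for example, by Zhang et al. (2022). What is new here is the agreement of the two procedures, and the fact that agreement on a single submodel forces this form.

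### 4.2 Information Paradox

The paradox occurs when a Bayes factor fails to diverge although the evidence against the smaller model grows without bound. Let $\mathcal M_j$ be a proper submodel of $\mathcal M_k$, where $\mathcal M_k=\mathcal M$ is allowed. Let $B_{kj}=f_k(y)/f_j(y)$ be computed from the exact KL-priors.

**Proposition 5.** *Let $n>p$. Let the prior under $\mathcal M$ be* gNIGa$(0,g,d,a)$ *given $g$, where $g$ has any probability distribution on $(0,\infty)$. Let $t=\|(P_k-P_j)y\|^2\to\infty$ with $P_jy$ and $M_ky$ fixed. If*
$$
E\,g^{(n+d-p)/2}=\infty, \tag{6}
$$
*then $B_{kj}\to\infty$. Otherwise $B_{kj}$ stays bounded away from zero and infinity.*

Moment conditions of this kind appear in Liang et al. (2008) and Mulder et al. (2021). Here the smaller model also inherits the mixing distribution, and the resulting condition is the same for all nested pairs. It always holds when $n/g\sim\chi^2_1$.

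For fixed $g$ and $b=0$, the conjugate approximations give instead a Bayes factor of order $t^{(d_j-d_k)/2}$. When $\mathcal M_k=\mathcal M$ this tends to zero, because $d_j<d$. Such decisive support for the wrong model never occurs under the exact projection.

## 5. Examples

### 5.1 A Nonzero Prior Mean

Take $d=r=2$, $g=n$ and $\lambda=4$. With $E_1$ the exponential integral,
$$
I_2=0.1\,e^{0.1}E_1(0.1)\approx0.2015,\qquad I_4=0.08+0.12I_2,\qquad I_*=10I_2 .
$$
The hyperparameters are as follows.

| | $g_k/g$ | $d_k$ | $a_k/a$ |
|---|---|---|---|
| Proposition 2 | 0.20 | 3.3 | 16 |
| Delta method, plus sign in (5) | 0.091 | 6.4 | 35 |
| Delta method, minus sign in (5) | 0.091 | 1.2 | 6.8 |

### 5.2 Unit Information

Let $g\ge n$ and $\lambda=0$. This covers the default choices $g=n$ and $g=\max(n,p^2)$. Then $1/(4r)\le v\le1/r$, so $\mathcal E_k\to0$ if and only if $p_k/p\to0$. If $p\to\infty$ and $p_k/p\to x\in(0,1)$, then
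$$
\mathcal E_k\to\frac12\Big\{\frac{x}{1-x}+\log(1-x)\Big\}.
$$
This limit is about $0.15$ for $x=1/2$ and $3.35$ for $x=0.9$. When $g=n$ and one predictor is deleted, $\mathcal E_k$ is of exact order $p$.

## 6. Discussion

Under the default choices of Section 5.2, the conjugate approximation is poor for the submodels closest to the full one. It also destroys nested-coherence and can reverse the direction of strong evidence. Formula (3) avoids these defects at little cost, and Proposition 4 gives a family that projection leaves closed.

The constants in Proposition 3 depend on $d$, and we have not determined the exact order of the error outside the range of part (ii). Proposition 4 leaves open which nonisotropic priors make the two procedures agree.

## Appendix

Under (2), $X\beta=Xb+\sigma\sqrt g\,\zeta$, where $\zeta$ is standard normal on the column space of $X$ and independent of $S=a/\sigma^2\sim\chi^2_d$. Split $\zeta$ into $P_k\zeta$ and $M_k\zeta$. In the range of $M_kX$, take an orthonormal basis whose first vector points along $M_kXb$ if the latter is nonzero. Then (1) becomes
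$$
\beta_k^\perp=b_k^\perp+\sigma\sqrt g\,(X_k^TX_k)^{-1/2}Z',\qquad
\sigma_k^{2\perp}=\sigma^2U^*,\qquad U^*=1+\|\sqrt c\,Z+\sqrt{\lambda S}\,e_1\|^2, \tag{7}
$$
where $S$, $Z\sim\mathrm N(0,I_r)$ and $Z'\sim\mathrm N(0,I_{p_k})$ are independent. Put $W=\|Z\|^2$ and $V=\|Z'\|^2$.

**Proof of Proposition 1.** Given $S$, the variable $W^*=(U^*-1)/c$ is noncentral $\chi^2_r$ with noncentrality $\lambda S/c$. By the usual Poisson representation, we may draw $N\mid S\sim\text{Poisson}(\lambda S/2c)$ and then $W^*\mid N,S\sim\chi^2_{r+2N}$. Gamma–Poisson conjugacy gives the stated law of $N$, and shows that $(1+\lambda/c)S\sim\chi^2_{d+2N}$ given $(N,W^*)$. Part (i) now follows from (7).

Given $N=i$ and $W^*=x$, put $u=1+cx$. Then $y\mid\sigma^2\sim\mathrm N(P_kXb,\sigma^2(uI+gP_k))$, and integrating out $\sigma^2$ gives the density
$$
\frac{\Gamma(\frac{n+d}2+i)\,\bar a^{\,d/2+i}}{\pi^{n/2}\,\Gamma(\frac d2+i)}\;u^{-(n-p_k)/2}(u+g)^{-p_k/2}\,\Omega^{-(n+d)/2-i}.
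$$
We have $\Pr(N=i)\,\bar a^{\,d/2+i}=a^{d/2}(d/2)_i(a\lambda/c)^i/i!$. The $\chi^2_{r+2i}$ density at $x$ equals the $\chi^2_r$ density times $(x/2)^i/(r/2)_i$. Summing the nonnegative terms over $i$ gives (3). ∎

**Proof of Proposition 2.** Write $\tau=\sigma_k^{2\perp}$. Step 1 of the next proof, which does not use this proposition, shows that the divergence is finite for one gNIGa prior. It therefore suffices to minimize $-E\log q(\beta_k^\perp,\tau)$.

For $q=\mathrm{gNIGa}(b',g',d',a')$, by (7) the terms involving $(b',g')$ are
$$
\frac{p_k}2\log g'+\frac1{2g'}\Big\{gp_kE(1/U^*)+\|X_k(b'-b_k^\perp)\|^2E(1/\tau)\Big\}.
$$
They are uniquely minimized at $b'=b_k^\perp$ and $g'=gE(1/U^*)$. The terms involving $(d',a')$ form a strictly convex function, which is stationary when
$$
d'/a'=E(1/\tau),\qquad \psi(d'/2)-\log(d'/2)=E\log(1/\tau)-\log E(1/\tau). \tag{8}
$$
The last expression is finite and negative. Since $\psi(x)-\log x$ increases strictly from $-\infty$ to $0$, (8) has exactly one solution.

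The noncentral chi-squared Laplace transform gives
$$
E\{e^{-t(U^*-1)}\mid S\}=(1+2ct)^{-r/2}\exp\{-t\lambda S/(1+2ct)\}.
$$
Hence $Ee^{-t(U^*-1)}=\mathcal L_d(t)$ and $E\{Se^{-t(U^*-1)}\}=d\,\mathcal L_{d+2}(t)$. Using $1/x=\int_0^\infty e^{-tx}dt$ and $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, we get
$$
E(1/U^*)=I_d,\qquad E(1/\tau)=\frac daI_{d+2},\qquad E\log(1/\tau)=\psi(d/2)-\log(a/2)-I_* .
$$
This proves the formulas. If $\lambda=0$, then $I_*+\log I_{d+2}=E\log U^*+\log E(1/U^*)>0$, so $d_k<d$.

Finally, $T_\lambda=\lambda S/U^*\to1$ almost surely as $\lambda\to\infty$. Cauchy–Schwarz gives $T_\lambda\le1+cZ_1^2$, and $1/T_\lambda\le2+(1+2cW)/S$ for $\lambda\ge1$. The last expression in (8) equals $E\log T_\lambda-\log ET_\lambda$, which tends to zero by dominated convergence. Thus $d_k\to\infty$. ∎

For the next proof set
$$
\gamma=\frac c{1+cr},\qquad \delta=v+\ell^2,\qquad K=p_k+d,\qquad \xi=\gamma(W-r),\qquad \alpha=\sqrt{\gamma\ell}\,Z_1,\qquad A=1+\xi,
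$$
$$
U=\frac{U^*}{1+cr}=A+2\alpha\sqrt S+\ell S,\qquad R=\frac1U,\qquad D=U-1,\qquad J=\frac{U}{|A+\alpha\sqrt S|}.
$$
Note that $\gamma^2\le v=\gamma^2r\le1$. The positive constants $C$ and $\epsilon$ may change from line to line. They, and those implied by $\asymp$ and $O$, depend only on $d$, while $C'$ may also depend on $m_0$. We write $\|\cdot\|_m$ for the $L^m$ norm and put $\delta_0=1/256$.

**Lemma A.1.** *(i) $ED=d\ell$, $\mathrm{Cov}(D,S)=2d\ell$ and $\mathrm{Var}\,D\asymp\delta$. The $L^{32}$ norms of $\xi$, $\alpha$ and $D$ are at most $C\sqrt\delta$.*

*(ii) If $\delta\le\delta_0$, then $\|R\|_{32}\le C$. If $r\ge3$ or $c\le m_0$, then $E(R\mid S)\le C'$.*

*(iii) $\|\log^+J\|_2\le C(1+\sqrt\delta)$.*

*Proof.* (i) Direct calculation gives the first two identities and $\mathrm{Var}\,D=2v+4d\gamma\ell+2d\ell^2$. Now use $2\gamma\ell\le\delta$ and $\|W-r\|_{32}\le C\sqrt r$.

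(ii) A noncentral chi-squared variable is stochastically larger than the central one, so $E(R^m\mid S)\le EA^{-m}$ for $m>0$. Also
$$
1/A\le\min\{1+cr,\ \max(1,r/W)\}.
$$
For integer $m$, the moment $E(r/W)^m=\prod_{i=1}^m r/(r-2i)$ is bounded over $r>2m$. This proves the second claim, and the first when $r>64$. If $r\le64$ and $v\le\delta_0$, then $\{cr/(1+cr)\}^2=rv\le1/4$, so $1+cr\le2$.

(iii) We have $\log^+J\le U+\log^-A+\log^-|1+(\alpha/A)\sqrt S|$. The first term is controlled by (i). The second is bounded in $L^2$, because $E(r/W)^{1/4}$ is bounded over $r\ge1$. Since $\log S$ has a bounded density, $\Pr(|1+x\sqrt S|<z)\le Cz$ for all real $x$ and $0<z\le1/2$. Conditioning on $Z$ then bounds the third term. ∎

**Proof of Proposition 3.** Use the coordinates
$$
T=\frac{a(1+cr)}{\sigma_k^2},\qquad \theta=\Big(\frac{1+cr}{g\sigma_k^2}\Big)^{1/2}(X_k^TX_k)^{1/2}(\beta_k^*-b_k^\perp),\qquad Y=\|\theta\|^2 .
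$$
We compare three laws of $(T,\theta)$.

- The KL-prior $\Pi$ is, by (7), the law of $(SR,\sqrt R\,Z')$.
- The reference $\Pi_0$ is the law of $(S,Z')$. It is a gNIGa prior.
- Under the optimum $\hat\Pi$, the variable $T$ is gamma and independent of $\theta\sim\mathrm N(0,(ER)I)$.

Under all three, the direction of $\theta$ is uniform and independent of $(T,Y)$, so likelihood ratios depend on $(T,Y)$ only. Let $E_0$ integrate $(T,Y)$ under $\Pi_0$, and let $E_Z$ integrate $Z$ with $(T,Y)$ fixed. Unmarked expectations, probabilities and $L^m$ norms refer to $(S,Z,Z')$, with $T=SR$ and $Y=VR$. Put
$$
H=\sqrt K+|T+Y-K|,\qquad \phi(x)=\min(x,x^2).
$$

*Step 1: a first upper bound.* Fix $Z$. The preimages of $(T,Y)$ under $(S,V)\mapsto(T,Y)$ correspond to the positive roots $\sqrt R$ of
$$
AR+2\alpha\sqrt T\sqrt R+\ell T=1, \tag{9}
$$
so there are at most two. In logarithmic coordinates the map has absolute Jacobian $1/J$. Hence the conditional density $L_Z$ of $(T,Y)$ relative to $\Pi_0$ is the sum, over the preimages, of
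$$
\Lambda=J\,U^{K/2}\exp\{-\tfrac12(T+Y)(U-1)\}. \tag{10}
$$
The density of $\Pi$ relative to $\Pi_0$ is $L=E_ZL_Z$.

For $i=1,2$, the function $\Psi_i(x)=x\log^i(e+x)$ is convex and satisfies $\Psi_i(x+x')\le3\Psi_i(x)+3\Psi_i(x')$. Jensen's inequality and a change of variables on each branch give
$$
E_0\Psi_i(L)\le3E\log^i(e+\Lambda). \tag{11}
$$

Suppose $\delta\le\delta_0$. Since $T+Y-K=R(S+V-K)-KRD$, Lemma A.1 yields
$$
\|H\|_{16}\le C(\sqrt K+K\sqrt\delta). \tag{12}
$$
From $\log U\le D$ we get $\log\Lambda\le\log J+H|D|/2$. Therefore
$$
E_0\Psi_i(L)\le C(1+K\delta)^i,\qquad i=1,2. \tag{13}
$$

If $\delta>\delta_0$, use instead $\log\Lambda\le\log J+KU/2+(S+V)R/2$. Under the hypotheses of part (ii), Lemma A.1 and (11) give $E_0\Psi_1(L)\le C'K$. In both cases
$$
\mathcal E_k\le KL(\Pi,\Pi_0)\le E_0\Psi_1(L)\le C'(1+K\delta). \tag{14}
$$

*Step 2: the upper bound when $K\delta\le\delta_0$.* Here $\delta\le\delta_0$, because $K>1$. Let $\vartheta=(\xi,\alpha\sqrt T,\ell T)$. If $\|\vartheta\|$ is at most a small absolute constant $\epsilon_0$, then (9) has exactly one positive root. In that region $U$ and $J$ are fixed smooth functions of $\vartheta$, equal to one at the origin, and
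$$
U=1+\vartheta_1+2\vartheta_2+\vartheta_3+O(\|\vartheta\|^2).
$$
By (10),
$$
\log L_Z=\log J+\tfrac K2(\log U-U+1)-\tfrac12(T+Y-K)(U-1). \tag{15}
$$

Let $\mathcal G=\{H\|\vartheta\|\le\epsilon_0\}$, and recall that $H\ge1$. Taylor's formula gives a vector $h$, depending on $(T,Y)$ but not on $Z$, such that $\|h\|\le CH$ and
$$
|L_Z1_{\mathcal G}-1-h^T\vartheta|\le CH^2\|\vartheta\|^2
$$
on $\mathcal G$. The same inequality holds off $\mathcal G$, because there $H\|\vartheta\|>\epsilon_0$. Now $E_Z\vartheta=(0,0,\ell T)$ and $E_Z\|\vartheta\|^2\le C\delta(1+T)^2$. So $L'=E_Z(L_Z1_{\mathcal G})$ satisfies
$$
|L'-1|\le C\{H\ell T+H^2\delta(1+T)^2\}.
$$
Under $\Pi_0$ we have $T\sim\chi^2_d$ and $T+Y\sim\chi^2_K$, whence $E_0(L'-1)^2\le C(K\ell^2+K^2\delta^2)$.

Let $L''=L-L'\ge0$. By Lemma A.1, the $L^{16}$ norm of $\|\vartheta\|$ is at most $C\sqrt\delta$. With (12) and Markov's inequality for the eighth power, this gives
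$$
E_0L''=\Pr(\mathcal G^c)\le C(K\delta)^4 .
$$
The function $\Phi(x)=x\log x-x+1$ has derivative $\log x$ and is at most $(x-1)^2$. Hence $\Phi(L)\le(L'-1)^2+L''\log(e+L)$. By Cauchy–Schwarz and (13),
$$
\mathcal E_k\le E_0\Phi(L)\le E_0(L'-1)^2+\{E_0L''\cdot E_0\Psi_2(L)\}^{1/2}\le C(K\ell^2+K^2\delta^2). \tag{16}
$$

Using (16) when $K\delta\le\delta_0$ and (14) otherwise, we get $\mathcal E_k\le C'\{K\ell^2+\phi(K\delta)\}$. Since $K\asymp p_k$ and $\phi(x+x')\le4\phi(x)+4x'$, part (ii) follows.

*Step 3: a lower bound from the randomness of the scale.* Put $\bar\delta=\min(\delta,1)$ and $\bar U=U/EU$. By Lemma A.1, $\mathrm{Var}\,\bar U\asymp\bar\delta$ and $E(\bar U-1)^4\le C\bar\delta^2$.

Take two independent copies, indexed by 1 and 2. The Paley–Zygmund inequality gives $(\bar U_1-\bar U_2)^2\ge\mathrm{Var}\,\bar U$ with probability at least $2\epsilon_1$, where $\epsilon_1>0$ depends only on $d$. By Markov's inequality, $\max(\bar U_1,\bar U_2)>2/\epsilon_1$ has probability at most $\epsilon_1$. Let $B=\log(U_2/U_1)$. Since $|B|\ge|\bar U_1-\bar U_2|/\max(\bar U_1,\bar U_2)$, there is $\epsilon_2\in(0,1)$, depending only on $d$, with
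$$
\Pr\big(|B|\ge\epsilon_2\sqrt{\bar\delta}\,\big)\ge\epsilon_2 . \tag{17}
$$

Let $B_0=\log(V_1/V_2)$, which is symmetric and independent of $B$. The statistic $\log(Y_1/Y_2)$ is distributed as $B+B_0$ under $\Pi\otimes\Pi$, and as $B_0$ under $\hat\Pi\otimes\hat\Pi$. By data processing, $2\mathcal E_k$ is at least the divergence between these two laws. We bound that divergence in two ways.

First, $\mathrm{Var}\,B_0=2\psi'(p_k/2)\le12/p_k$, so $E\cos tB_0\ge1/2$ for $0\le t\le t_0=\sqrt{p_k/12}$. For these $t$,
$$
E\cos tB_0-E\cos t(B+B_0)\ge\tfrac12E(1-\cos tB).
$$
The average of the right side over $[0,t_0]$ is at least $\epsilon E\min(1,p_kB^2)$. By (17) and Pinsker's inequality, $\mathcal E_k\ge\epsilon\min(1,p_k\bar\delta)^2$.

Second, take $x=\epsilon_2\sqrt{\bar\delta}$. By symmetry, $\Pr(|B+B_0|\ge x)\ge\epsilon_2/2$. Chernoff's bound for $V_1-e^xV_2$ gives $\Pr(|B_0|\ge x)\le2\{\cosh(x/2)\}^{-p_k}$. An event with probabilities $q_1$ and $q_0$ under two laws forces a divergence of at least $q_1\log(1/q_0)-\log2$. Hence $\mathcal E_k\ge\epsilon p_k\bar\delta-\log2$.

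The second bound for large $p_k\bar\delta$, and the first otherwise, give
$$
\mathcal E_k\ge\epsilon\,\phi(p_k\bar\delta). \tag{18}
$$
Since $\Delta_k\le2p_k$, this proves part (i) when $\delta>\delta_0$.

*Step 4: a lower bound from dependence.* Let $\delta\le\delta_0$ and $\rho=E(R\mid T)/ER$. The normal law maximizes entropy for a given second moment. The chain rule therefore gives
$$
\mathcal E_k\ge\tfrac{p_k}2E(\rho-1-\log\rho)\ge\tfrac{p_k}2E(\sqrt\rho-1)^2 .
$$
We have $1/EU\le ER\le C$. By Cauchy–Schwarz and Lemma A.1,
$$
|\mathrm{Cov}(R,T)|=ER\cdot\big|E\{(\sqrt\rho-1)(\sqrt\rho+1)T\}\big|\le C\|\sqrt\rho-1\|_2 .
$$
On the other hand, $R-1=-DR=-D+D^2R$, so
$$
\mathrm{Cov}(R,T)=\mathrm{Cov}(R,S)+\mathrm{Cov}\{R-1,S(R-1)\}=-2d\ell+O(\delta).
$$
Thus $p_k\ell^2\le C\mathcal E_k+Cp_k\delta^2$. Since $p_k\delta^2\le\phi(p_k\delta)$, (18) gives $p_k\ell^2\le C\mathcal E_k$. Together with (18), this completes part (i). Part (iii) follows from part (i) and (16).

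*Step 5: the limit.* Now $\delta\to0$ and $K\delta$ is bounded. Let $\zeta_0,\zeta_1$ be standard normal variables, independent of each other and of $T\sim\chi^2_d$. Under $\Pi_0$,
$$
\big(T,\ (T+Y-K)/\sqrt{2K}\big)\Rightarrow(T,\zeta_0).
$$
Also $(\sqrt{K/2}\,\xi,\sqrt K\alpha)\Rightarrow(\sqrt\kappa\,\zeta_1,0)$, because $r\to\infty$ and $K\gamma\ell=(Kv\cdot K\ell^2/r)^{1/2}\to0$.

Realize these two convergences almost surely on the two factors of a product space. By (15),
$$
L_Z\to\exp(-\zeta_0\eta-\eta^2/2),\qquad \eta=\sqrt\kappa\,\zeta_1+\sqrt{\omega/2}\;T .
$$
Both sides have mean one, so the convergence holds in $L^1$ by Scheffé's lemma. Integrate over the second factor. Then $L$ converges in $L^1$ to the density ratio of $\mathrm N(-\sqrt{\omega/2}\,T,\,1+\kappa)$ to $\mathrm N(0,1)$, evaluated at $\zeta_0$. By (13), $L\log L$ is uniformly integrable. Hence
$$
KL(\Pi,\Pi_0)\to\tfrac12\{\kappa-\log(1+\kappa)\}+\tfrac14\omega d(d+2).
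$$

The function $\log(d\hat\Pi/d\Pi_0)$ is affine in $T$, $\log T$ and $Y$, whose means under $\Pi$ and $\hat\Pi$ agree. Therefore $\mathcal E_k=KL(\Pi,\Pi_0)-KL(\hat\Pi,\Pi_0)$.

We have $ET\to d$, and $E\log T\to E\log S$ because $|\log R|\le|D|(1+R)$. So the parameters of the gamma factor of $\hat\Pi$ tend to those of $\chi^2_d$. Since $ER=1-d\ell+O(\delta)$,
$$
KL(\hat\Pi,\Pi_0)=\tfrac{p_k}2(ER-1-\log ER)+o(1)\to\tfrac14\omega d^2 .
$$
Subtracting proves part (iv). ∎

**Proof of Proposition 4.** We use the following case of the theorem of Lau and Rao (1982). Let $\eta$ be a finite measure with a positive density on $(0,\infty)$. Let $\varphi\ge0$ be continuous and not identically zero on $[x_0,\infty)$, with $\varphi(x)=\int\varphi(x+z)\,\eta(dz)$ for almost all $x\ge x_0$. Then $\varphi(x)$ is a constant multiple of $e^{\tau x}$, where $\int e^{\tau z}\eta(dz)=1$.

The Jeffreys density of $(\beta,\sigma)$ is proportional to $\sigma^{-p-1}$. So JC multiplies the restricted density by $\sigma^r=s^r(1-\|w_k\|^2)^{r/2}$. Also
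$$
d\beta\,d\sigma\propto s^{p-1}(1-\|w\|^2)^{-1/2}\,d\mu\,ds\,dw,
$$
and likewise under $\mathcal M_k$. With $t=\|w_k\|^2$, the JC density of $(\mu,s,w_k)$ is therefore proportional to
$$
(1-t)^{r/2}F(\mu,s,t). \tag{19}
$$
The KL density is the marginal density of $(\mu,s,w_k)$. Substituting $w-w_k=\sqrt{1-t}\,z$, it equals
$$
(1-t)^{r/2}\int_{z\in\mathbb R^r,\ \|z\|<1}F\big(\mu,s,\,1-(1-t)(1-\|z\|^2)\big)\,dz. \tag{20}
$$
Under (iii), both (19) and (20) are proportional to $h(\mu,s)(1-t)^{(\nu+r)/2-1}$. So (iii) implies (ii), which implies (i).

Assume (i), so that (20) is $C_0$ times (19) almost everywhere, for some constant $C_0>0$. Let $\eta$ be $C_0^{-1}$ times the image of Lebesgue measure on the unit ball under $z\mapsto-\log(1-\|z\|^2)$. For almost every $(\mu,s)$, the function $\varphi(x)=F(\mu,s,1-e^{-x})$ solves the Lau–Rao equation for almost all $x>0$.

Applying the theorem and letting $x_0\downarrow0$ gives $F=h(\mu,s)(1-t)^{-\tau}$, with $h=0$ where $\varphi$ vanishes. The equation $\int e^{\tau z}\eta(dz)=1$ has at most one root, so $\tau$ does not depend on $(\mu,s)$. Finiteness of this integral forces $\tau<1$. Continuity extends the formula to all $(\mu,s)$, and (iii) holds with $\nu=2-2\tau$.

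For the last assertion put $z=w/\sqrt{1-\|w\|^2}$. Under the mixture, $z\mid g\sim\mathrm N(0,(g/n)I_{p-1})$, whatever the value of $(\mu,\sigma)$. For fixed $z$ we have $d\sigma/\sigma=ds/s$. The prior is thus isotropic, being the product of $d\mu\,ds/s$ and the law of $w$.

Since $dw=(1+\|z\|^2)^{-(p+1)/2}dz$, condition (iii) says that $z$ has density proportional to $(1+\|z\|^2)^{-(p-1+\nu)/2}$. This is the normal scale mixture with $n/g\sim\chi^2_\nu$. No other mixing law gives it, by uniqueness of Laplace transforms. The same calculation applies under $\mathcal M_k$, with $\nu+r$ in place of $\nu$. ∎

**Proof of Proposition 5.** In this proof, constants may depend on everything except $g$ and $t\ge1$. For $W\sim\chi^2_r$, any real $q$ and any $m>r$,
$$
E\{(1+W)^q(1+xW)^{-m/2}\}\asymp(1+x)^{-r/2},\qquad x\ge0. \tag{21}
$$
This is clear for $x\le1$, and follows for $x>1$ by rescaling the integration variable by $x$. Both (21) and (3) with $\lambda=0$ also hold for $r=0$, with $W=0$ and the hypergeometric factor equal to one.

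Put $G=1+g$ and $\omega_t=G^{(n+d-p)/2}(1+G/t)^{-(n+d)/2}$. For $\mathcal M_k$ we have $\Omega\asymp1+t/(u+g)$ in (3), and $G\le u+g\le G(1+W)$. Applying (21) with $m=n-p_k$ gives
$$
t^{(n+d)/2}f_k(y\mid g)\asymp\omega_t. \tag{22}
$$

For $\mathcal M_j$ we have $W\sim\chi^2_{p-p_j}$ and $\Omega\asymp1+t/u$. The integrand of (3) is thus of order
$$
u^{(d+p_j)/2}(u+g)^{-p_j/2}(u+t)^{-(n+d)/2}.
$$
If $G\le t$, bound it by $u^{d/2}t^{-(n+d)/2}$, whose mean is at most $CG^{d/2}t^{-(n+d)/2}$. If $G>t$, bound it by $G^{-p_j/2}(u+t)^{-(n-p_j)/2}$, whose mean is at most $CG^{-p/2}t^{-(n-p)/2}$ by (21). In both cases
$$
t^{(n+d)/2}f_j(y\mid g)\le C\min(G,t)^{-(n-p)/2}\,\omega_t. \tag{23}
$$

Under (6), $E\omega_t\to\infty$ by monotone convergence, while $E(\omega_t1_{G\le G_0})$ stays bounded for each $G_0$. So (22) and (23) give $\limsup f_j(y)/f_k(y)\le CG_0^{-(n-p)/2}$. Since $G_0$ is arbitrary, $B_{kj}\to\infty$.

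If (6) fails, then $t^{(n+d)/2}f_k(y)\asymp1$ by (22). The quantity $t^{(n+d)/2}f_j(y)$ is bounded by (23), and has a positive lower limit by Fatou's lemma. Hence $B_{kj}$ stays bounded away from zero and infinity. ∎
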